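\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Beyond unfolding: worst-case delay bounds for FIFO networks with small flows on random-walk routes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instability is the main obstacle to deterministic guarantees in FIFO networks with cyclic dependencies. Some networks are unstable at arbitrarily small loads, and for routes of $h$ hops the general methods of network calculus can diverge at a load of order $1/h$.

We show that this obstacle disappears when many small flows follow random-walk routes. Consider $n$ FIFO servers with the same guaranteed rate, and token-bucket flows with bounded packets. The routes are drawn once, as independent walks of at most $h$ hops of an arbitrary doubly stochastic matrix. Assume that the expected loads are at most $U<1$, and that each flow uses at most a fraction $1/(\mathrm{poly}(h/(1-U))\log n)$ of the rate of a server. Then, with high probability, the network is stable and satisfies a closed-form delay bound, for all behaviors of the sources and servers, including those that depend on the routes. The result extends to heterogeneous rates. For sparse networks with uniformly random routes, we also prove that the unfoldings have unbounded delays when $U>18/h$. Hence TFA, SFA and the linear programs based on a decomposition into trees return no bound for these stable networks. The polynomial has a large degree, so the results on random routes are asymptotic.
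\end{abstract}

\section{Introduction}

Time-sensitive networks must bound the delay of every packet, and flows of the same class usually share a FIFO queue. Network calculus~\cite{BBL18,Cha00,LT01} derives such bounds from arrival and service curves. When the routes create cyclic dependencies, the first question is whether any bound exists. If routes have at most $h$ hops, a load below $1/(h-1)$ is sufficient~\cite{CL00}. No positive load is sufficient for all networks~\cite{And09}.

Much effort has gone into enlarging the set of networks for which a bound can be computed. Bouillard~\cite{Bou20} gives a polynomial-size linear program (PLP) for FIFO trees, and two ways to apply it to other topologies. One cuts the flows to obtain a forest and solves a fix-point equation. The other, more accurate but of exponential size, \emph{unfolds} the network into a tree. In her experiments on a ring, PLP appears to remain finite at all loads below one.

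This raises two questions. Is the ring an exception, or are there large families of meshed networks that are stable at all loads below one? If so, can this be established by analyzing trees more accurately? Unfolding treats the branches upstream of a server as independent, although they are made of the same servers, which cannot produce all the worst cases at once.

\paragraph{Objective and contributions.}
Our objective is to exploit this dependence. We draw the routes at random, once and for all, and then perform a worst-case analysis. There is no statistical assumption on the traffic or on the service.

\begin{enumerate}
\item We prove a closed-form delay bound for networks of any topology whose route rates are dominated by a Markovian routing with spare capacity (Theorem~\ref{th:markov}). The ring is a special case.

\item Our main result (Theorem~\ref{th:main}) is that, if the routes are independent and the flows are small, this domination only needs to hold \emph{in expectation}. For example, take $n$ servers of rate $R$ and routes that are walks of at most $h$ hops of a doubly stochastic matrix, with expected loads at most $U<1$. Let $p\geq2$, and let all flows have rate at most $R/N$, where
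$$N\geq \Big(\frac{2h}{1-U}\Big)^{cp}\ln(2n)$$
and $c$ is an absolute constant. With probability at least $1-(2n)^{-10}$, all worst-case end-to-end delays are at most
$$\frac{12h^2}{(1-U)^2}\,n^{1/p}\,\theta .$$
Here $\theta$ is a one-hop quantity, computed from the latencies, the packet sizes and the bursts \emph{at the sources}.

\item For uniformly random routes with between $\ln^2n$ and $n^{1/5}$ flows per server, the unfoldings have unbounded delays as soon as $U>18/h$ (Theorem~\ref{th:unfold}). Even an exact analysis of trees therefore loses a factor of order $h$ in admissible load on almost all these networks. The same theorem shows that the power of $n$ in our bound cannot be removed.
\end{enumerate}

Section~\ref{sec:model} presents the model and Section~\ref{sec:soa} the earlier work. Markovian routing is studied in Section~\ref{sec:markov}, and random routes in Section~\ref{sec:random}. Section~\ref{sec:examples} gives examples and the comparison with unfolding.

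\section{Network calculus framework}
\label{sec:model}

We write $(x)_+=\max(x,0)$, and $w(S)=\sum_{j\in S}w_j$ for a vector $w$.

\subsection{Network model}

There are $n$ servers and $m$ flows $f_1,\ldots,f_m$. The route of a flow is a non-empty word of at most $h$ servers. Repetitions are allowed, and each occurrence of a server is called a \emph{visit}. Let $F_i^{(q)}$ be the cumulative process of $f_i$ after its first $q$ visits. Cumulative processes are non-decreasing, left-continuous and null on $(-\infty,0]$.

At a given server, $A_v$ and $D_v$ denote the arrival and departure processes of visit $v$, and $A$ and $D$ their sums over the visits. A trajectory is \emph{admissible} if it satisfies the following constraints.
\begin{itemize}
\item \emph{Arrival.} For all $s\leq t$, $F_i^{(0)}(t)-F_i^{(0)}(s)\leq b_i+r_i(t-s)$.
\item \emph{Service.} At server $k$, $D_v\leq A_v$ for all $v$, and for all $t\geq 0$,
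$$D(t)\geq\inf_{0\leq s\leq t}\{A(s)+R_k(t-s-T_k)_+\}.$$
\item \emph{FIFO.} If $A(u)\leq D(t)$, then $A_v(u)\leq D_v(t)$ for all $v$. The same holds with both inequalities reversed.
\item \emph{Packets.} The jumps of every $F_i^{(q)}$ are at most $\lambda_i$.
\end{itemize}
The last constraint holds with $\lambda_i=0$ for continuous processes. It also holds in the model of~\cite{Bou20}, where server $j$ has a shaper $t\mapsto L_j+C_jt$, with $\lambda_i=\max(b_i,\max_jL_j)$. Our upper bounds do not use the shaping rates, and the service curves need not be strict.

Server $k$ has \emph{delay at most $d$} if $D_v(t)\geq A_v(t-d)$ for all its visits $v$, all $t$ and all admissible trajectories. The network is \emph{stable} if every server has a finite delay bound. End-to-end delays and backlogs are then bounded.

For a non-empty word $\pi$, let $r(\pi)$ be the total rate of the flows whose route begins with $\pi$. Concatenation is written $\pi k$, and sums over $\pi$ include the empty word. Thus $\sum_\pi r(\pi k)$ is the arrival rate at server $k$. Finally, $B_k$ is the sum of $b_i+h\lambda_i$ over the visits to $k$, where $f_i$ is the visiting flow.

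\subsection{From processes to dates}

The FIFO policy lets us describe each server by one map, common to all its flows. Given maps $\psi_j$ and a word $\pi=j_1\cdots j_q$, we set
$$\Psi_\pi=\psi_{j_1}\circ\cdots\circ\psi_{j_q},$$
which is the identity if $\pi$ is empty. In the next lemma, $\psi_k(t)$ is the arrival date of the data leaving server $k$ at date $t$.

\begin{lemma}
\label{lem:dates}
For every admissible trajectory, there are non-decreasing maps $\psi_k$ and maps $\tau_k$ such that, for all $k$ and $t$,
$$0\leq\tau_k(t)\leq(t)_+,\qquad t-\tau_k(t)\leq\psi_k(t)\leq t,$$
$D_v(t)\geq A_v(t-\tau_k(t))$ for every visit $v$ to $k$, and
\begin{equation}
\label{eq:dates}
R_k(\tau_k(t)-T_k)_+\leq B_k+\sum_\pi r(\pi k)\big[\Psi_\pi(\psi_k(t))-\Psi_\pi(t-\tau_k(t))\big].
\end{equation}
\end{lemma}

\begin{proof}
At server $k$, let $\psi_k(t)=\sup\{u\leq t\mid A(u)\leq D(t)\}$. This map is non-decreasing. Left-continuity and FIFO give $A_v(\psi_k(t))\leq D_v(t)$. We also have $D_v(t)\leq A_v(\psi_k(t)+)$, by FIFO if $\psi_k(t)<t$ and by causality otherwise. By induction on $q$, if $\pi$ consists of the first $q$ servers of $f_i$,
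\begin{equation}
\label{eq:sandwich}
F_i^{(0)}(\Psi_\pi(t))\leq F_i^{(q)}(t)\leq F_i^{(0)}(\Psi_\pi(t))+q\lambda_i .
\end{equation}

For $t\leq0$, set $\tau_k(t)=0$. For $t>0$, the infimum in the service constraint is attained at some $s$, because $A$ is lower semi-continuous. Set $\tau_k(t)=t-s$. Since $A(s)\leq D(t)$, we have $s\leq\psi_k(t)$. For a visit $v$ of $f_i$ preceded by $\pi$, the arrival constraint and~\eqref{eq:sandwich} give
$$D_v(t)-A_v(s)\leq b_i+h\lambda_i+r_i\big[\Psi_\pi(\psi_k(t))-\Psi_\pi(s)\big].$$
Summing over the visits proves~\eqref{eq:dates}.
\end{proof}

It is therefore enough to bound $\tau_k$. We call the map $t\mapsto t-\tau_j(t)$ a \emph{step through $j$}. If $t'\leq t$, then $t'-\tau_j(t')\leq\psi_j(t')\leq\psi_j(t)$. By induction, we obtain the following property.
\begin{itemize}
\item[$(*)$] $\Psi_\pi(t)$ is at least the date reached from $t$ by steps through the letters of $\pi$, from the last to the first.
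\end{itemize}

\section{State of the art on FIFO networks with cyclic dependencies}
\label{sec:soa}

\subsection{Fix-point methods and unfolding}

Exact delays in feed-forward networks are given by a mixed-integer program of exponential size~\cite{BS15}. Tractable methods include total flow analysis (TFA), its variant with shaping TFA++~\cite{ML17,TBM19}, separated flow analysis (SFA) and PLP~\cite{Bou20}. Later work treats deficit round-robin~\cite{TBL22} and improves the algebraic analysis of shaped feed-forward networks~\cite{Sch26}.

In cyclic networks, TFA, TFA++, SFA and the linear programs of~\cite{Bou20} follow the same scheme. Some arcs are cut so that a forest remains. One then looks for bursts at the cuts that are reproduced by an analysis of that forest.

To compare with these methods, we truncate the unfolding of~\cite[Section~5.1]{Bou20}. Consider the graph whose arcs are the pairs of consecutive servers in the routes. The \emph{unfolding of depth $d$ at $k$} is the tree network whose servers are the walks of at most $d$ arcs ending at $k$. A walk starting at $j$ is a copy of server $j$, and its successor is obtained by deleting its first vertex. It receives a copy of every visit to $j$, coming from the corresponding copy of the previous server. A flow leaves the tree when its route departs from the walk. Flows that would start deeper than $d$ are removed.

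A finite fix-point bounds the delays in all the unfoldings, uniformly in $d$. Indeed, cutting the copies of the same arcs in an unfolding leaves copies of sub-trees of the forest. By induction from the leaves, the bursts of the fix-point are valid at every cut.

\subsection{Stability conditions}

Besides~\cite{CL00}, sufficient conditions for general FIFO networks are given in~\cite{RL08}. The ring is stable at all loads below one. This was proved for work-conserving links in~\cite{TG96}, and extended to service curves in~\cite{LT01,Bou18}.

Stability at all loads below one is also classical for single-class networks, from Jackson networks~\cite{Jac57} to their deterministic counterpart~\cite{Cha00}. There, the output of a server is split in fixed proportions, whatever its origin. In our model each flow keeps its route and can stop at any time, so the sources control these proportions. Bramson~\cite{Bra96} proves stability for FIFO fluid networks of Kelly type, with constant arrival and service rates. By~\cite{And09}, this does not extend to token-bucket sources. Small flows alone do not help either, since each flow of an unstable network can be divided into identical parts. We know of no earlier worst-case stability result that exploits a random choice of the routes of token-bucket flows.

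We borrow two ideas. The backward argument of Section~\ref{sec:markov} generalizes the one used for rings. The rounding in Section~\ref{sec:sampling} adapts the approximation of monotone branching programs of Meka and Zuckerman~\cite{MZ13}.

\section{Networks dominated by a Markovian routing}
\label{sec:markov}

\subsection{Markov envelopes}

\begin{definition}
\label{def:env}
Let $0<\eps\leq1$. A \emph{Markov envelope with margin $\eps$} is a triple $(\mu,P,w)$, where $\mu\geq0$ is a function on non-empty words that is null on words longer than $h$, $P$ is a non-negative $n\times n$ matrix with row sums at most one, and $w$ is a positive vector, such that for all $\pi$, $j$ and $k$:
\begin{itemize}
\item[$(E_1)$] $\mu(\pi jk)\leq\mu(\pi j)P_{jk}$;
\item[$(E_2)$] $\sum_jw_jP_{jk}\leq w_k$;
\item[$(E_3)$] $\rho_k:=\sum_\pi\mu(\pi k)$ satisfies $\rho_k\leq w_k$ and $\rho_k+\eps w_k\leq R_k$.
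\end{itemize}
Given an envelope, we set $\theta=\max_k(2T_k+B_k/w_k)$.
\end{definition}

The typical case is $w_k=R_k$ and $\eps=1-U$, where $U=\max_k\rho_k/R_k$. Write $P(j_1\cdots j_q)=P_{j_1j_2}\cdots P_{j_{q-1}j_q}$. For all $q\geq0$, the definition implies
\begin{equation}
\label{eq:env}
\begin{gathered}
\mu(\pi j\sigma)\leq\mu(\pi j)P(j\sigma),\\
\sum_{|\sigma|=q}P(j\sigma)\leq1,\qquad
\sum_j\sum_{|\sigma|=q}w_jP(j\sigma k)\leq w_k .
\end{gathered}
\end{equation}

Fix an envelope and an admissible trajectory. For the moment, we assume no relation between $r$ and $\mu$. We define an \emph{age} and an \emph{error} by
\begin{align*}
y_k(t)&=\frac1{w_k}\sum_\pi\mu(\pi k)\big(t-\Psi_{\pi k}(t)\big),\\
e_k(t)&=\frac1{w_k}\Big(\sum_\pi(r-\mu)(\pi k)\big[\Psi_\pi(\psi_k(t))-\Psi_\pi(t-\tau_k(t))\big]\Big)_+ .
\end{align*}

\subsection{The backward chain}

Let $Q_{kj}=w_jP_{jk}/w_k$. By $(E_2)$, the row sums of $Q$ are at most one. The \emph{backward chain} from $(k,t)$ is the sequence $(J_\ell,t_\ell)_{\ell\geq 0}$, where $(J_\ell)$ is a Markov chain with matrix $Q$ and
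$$(J_0,t_0)=(k,t),\qquad t_{\ell+1}=t_\ell-\tau_{J_\ell}(t_\ell).$$
The missing probability leads to an absorbing state, on which all functions of the server are null. The expectation $\E$ refers to this chain only: the routes and the trajectory are fixed.

\begin{lemma}
\label{lem:step}
For all $k$ and $t$,
\begin{gather}
y_k(t)+\eps\tau_k(t)\leq\theta+e_k(t)+\E\,y_{J_1}(t_1),\label{eq:step}\\
0\leq y_k(t)\leq\E[t_0-t_h].\label{eq:age}
\end{gather}
\end{lemma}

\begin{proof}
Let $\tau=\tau_k(t)$ and $s=t-\tau$. By $(E_3)$, the left-hand side of~\eqref{eq:dates} is at least $(\rho_k+\eps w_k)\tau-2w_kT_k$. Hence
\begin{align*}
(\rho_k+\eps w_k)\tau
&\leq w_k(\theta+e_k(t))+\sum_\pi\mu(\pi k)\big[\Psi_{\pi k}(t)-\Psi_\pi(s)\big]\\
&=w_k(\theta+e_k(t))+\rho_k\tau-w_ky_k(t)+\sum_\pi\mu(\pi k)\big(s-\Psi_\pi(s)\big).
\end{align*}
In the last sum, all terms are non-negative and the empty word contributes nothing. Grouping the words by their last letter and using $(E_1)$ bounds this sum by $\sum_jP_{jk}w_jy_j(s)$. Dividing by $w_k$ gives~\eqref{eq:step}.

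For~\eqref{eq:age}, write $\pi k=k_{q-1}\cdots k_1k_0$, and let $t_0,t_1,\ldots$ be the dates reached from $t$ by steps through $k_0,k_1,\ldots$. By $(*)$,
$$t-\Psi_{\pi k}(t)\leq\sum_{\ell<q}\tau_{k_\ell}(t_\ell).$$
The term of index $\ell$ depends only on $k_\ell\cdots k_0$. The total $\mu$-mass of the words with this suffix is at most
$$w_{k_\ell}P(k_\ell\cdots k_0)=w_kQ_{k_0k_1}\cdots Q_{k_{\ell-1}k_\ell}.$$
So $y_k(t)\leq\sum_{\ell<h}\E\,\tau_{J_\ell}(t_\ell)=\E[t_0-t_h]$.
\end{proof}

Together, these inequalities show that a long step is only possible if the errors are large or if the chain moves exponentially fast into the past.

\begin{lemma}
\label{lem:chain}
Let $M\geq1$ be an integer and $L=Mh+1$. For all $k$ and $t$,
$$\tau_k(t)\leq\frac{2h\theta}{\eps^2}+\frac1\eps\sum_{\ell<L-h}\E\,e_{J_\ell}(t_\ell)+(1+\eps)^{-M}\,\E[t_0-t_L].$$
\end{lemma}

\begin{proof}
Let $c_q=\E[t_0-t_q]$ and $\mathcal E=\sum_{\ell<L-h}\E\,e_{J_\ell}(t_\ell)$. For $q\leq L-h$, sum~\eqref{eq:step} over the first $q$ states of the chain, and apply~\eqref{eq:age} at the next one:
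$$\eps c_q\leq q\theta+\mathcal E+\E\,y_{J_q}(t_q)\leq q\theta+\mathcal E+c_{q+h}-c_q .$$
Thus $c_q\leq(q\theta+\mathcal E+c_{q+h})/(1+\eps)$. Iterating from $c_1=\tau_k(t)$ gives
$$\tau_k(t)\leq\sum_{a=0}^{M-1}\frac{(1+ah)\theta+\mathcal E}{(1+\eps)^{a+1}}+\frac{c_L}{(1+\eps)^M}.$$
The sum is at most $(\theta+\mathcal E)/\eps+h\theta/\eps^2$.
\end{proof}

\begin{theorem}
\label{th:markov}
If $r\leq\mu$ for a Markov envelope with margin $\eps$, then every server has delay at most $2h\theta/\eps^2$.
\end{theorem}

\begin{proof}
The brackets in the definition of $e_k$ are non-negative, so $e_k=0$. Since $\tau_j(s)\leq(s)_+$, we have $t_0-t_L\leq(t)_+$. Let $M\to\infty$ in Lemma~\ref{lem:chain}.
\end{proof}

\begin{example}
In a ring, take $\mu=r$, let $P$ be the cyclic shift, and let all $w_k$ equal the largest arrival rate of a server. This is an envelope, for some $\eps>0$, whenever every load is below one. We recover the stability of the ring, for all shaping rates, in agreement with the experiments of~\cite{Bou20}.
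\end{example}

\section{Networks with random routes}
\label{sec:random}

For a general matrix $P$, Theorem~\ref{th:markov} only reaches high loads if the traffic is spread over a large part of the possible routes, whose number can be $n^h$. We now show that a small sample of routes is enough. Let $w_{\min}=\min_jw_j$, $W=\sum_jw_j$ and $r_{\max}=\max_ir_i$.

\begin{theorem}
\label{th:main}
There is an absolute constant $c$ with the following property. Let $(\mu,P,w)$ be a Markov envelope with margin $\eps$, and let $p\geq2$. Assume that the flows have fixed rates and independent random routes, that the expectation of $r(\pi)$ is at most $\mu(\pi)$ for every $\pi$, and that
$$\frac{w_{\min}}{r_{\max}}\geq\Big(\frac{2h}\eps\Big)^{cp}\ln(2n).$$
Then, with probability at least $1-(2n)^{-10}$ over the routes, the following holds for all bursts, latencies and packet sizes: the network is stable, and every server $k$ has delay at most
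$$\frac{12h\theta}{\eps^2}\Big(\frac W{w_k}\Big)^{1/p}.$$
\end{theorem}

The errors $e_k(t)$ are not small everywhere: Section~\ref{sec:uniform} shows that a chosen server can receive a very large burst. We prove that causing large errors at a set of servers requires noticeable delays at a much larger set. We then apply this property at every time scale.

\subsection{Mixing routes}

Consider arbitrary non-decreasing maps $\psi_j:\R\to\R$ with $\psi_j(t)\leq t$, and a non-decreasing function $\varphi:\R\to[0,1]$. Let $1/\xi\geq2$ be an integer. Writing $\varphi\Psi$ for a composition, we define
\begin{align}
S&=\{j\mid\varphi(t)-\varphi\psi_j(t)>\xi\text{ for some }t\},\label{eq:S}\\
\Delta_k&=\sup_{s\leq u}\frac1{w_k}\sum_\pi(r-\mu)(\pi k)\big[\varphi\Psi_\pi(u)-\varphi\Psi_\pi(s)\big]\ \geq0.\label{eq:Delta}
\end{align}

\begin{definition}
Let $\Lambda\geq1$. The routes are \emph{$(\xi,\Lambda)$-mixing} if $\sum_\pi r(\pi k)\leq2w_k$ for all $k$ and if, for all such $(\psi_j)$ and $\varphi$,
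\begin{equation}
\label{eq:mix}
\sum_kw_k(\Delta_k-10h\xi)_+\leq w(S)/\Lambda .
\end{equation}
\end{definition}

This property does not involve the bursts, the latencies or the trajectory.

\subsection{Random routes are mixing}
\label{sec:sampling}

\begin{lemma}
\label{lem:sampling}
Assume that the routes are independent, that the expectation of $r$ is at most $\mu$, and that
\begin{equation}
\label{eq:small}
w_{\min}/r_{\max}\geq64h^2\Lambda\,\xi^{-3}\ln(9n/\xi).
\end{equation}
Then they are $(\xi,\Lambda)$-mixing with probability at least $1-(2n)^{-10}$.
\end{lemma}

\begin{proof}
We prove a concentration bound for a finite family of tests, and then approximate arbitrary maps by a test.

\medskip\noindent\emph{Tests.}
A test consists of:
\begin{itemize}
\item sets of servers $S\subseteq V$ and $I\neq\emptyset$;
\item an initial segment $\cT'$ of the positive integers, of size at most $6n/\xi$, and elements $s_k\leq u_k$ of $\cT'$ for $k\in I$;
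\item non-decreasing maps $\psi_j^-\leq\psi_j^+$ from $\cT'$ to itself for $j\in V$, and non-decreasing maps $\varphi^-\leq\varphi^+$ from $\cT'$ to $\{0,\xi,2\xi,\ldots,1\}$, each taking at most $2/\xi$ values.
\end{itemize}
Decompose each word as $\pi=\pi'\pi''$, where $\pi''$ is the longest suffix with all its letters in $V$. Call $\pi$ \emph{exceptional} if $\pi'$ has a letter in $S$. For $k\in I$, the test defines
$$g(\pi k)=\begin{cases}1&\text{if $\pi$ is exceptional},\\
\varphi^+\Psi^+_{\pi''}(u_k)-\varphi^-\Psi^-_{\pi''}(s_k)&\text{otherwise},\end{cases}$$
where $\Psi^\pm$ are the compositions of the $\psi_j^\pm$. By monotonicity, $0\leq g\leq1$.

Let $v=|V|+|I|$. There are $2|V|+2\leq2v$ maps, and each is described by $4/\xi$ integers, its breakpoints and values. The sizes, the sets and the dates take at most $4+4v$ more integers. Each integer has at most $9n/\xi$ possible values. So there are at most $e^{av}$ tests for a given $v$, where $a=(16/\xi)\ln(9n/\xi)$.

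\medskip\noindent\emph{Concentration.}
Fix a test. The variable $X=\sum_{k\in I}\sum_\pi r(\pi k)g(\pi k)$ is a sum of independent terms in $[0,hr_{\max}]$, one for each flow. Its mean is at most
$$\bar X=\sum_{k\in I}\sum_\pi\mu(\pi k)g(\pi k)\leq w(I).$$
Let $\eta=\xi/(hr_{\max})$ and $\kappa=2a/\eta$. Since $e^x\leq1+(1+\xi)x$ on $[0,\xi]$, the mean of $e^{\eta X}$ is at most $e^{\eta(\bar X+\xi w(I))}$. By Markov's inequality, the bound
\begin{equation}
\label{eq:conc}
\sum_{k\in I}\sum_\pi(r-\mu)(\pi k)g(\pi k)\leq\xi w(I)+\kappa(|V|+|I|)
\end{equation}
fails with probability at most $e^{-2av}$. It thus holds for all tests, except with probability at most $\sum_{v\geq1}e^{-av}\leq(2n)^{-10}$. We assume this from now on.

Condition~\eqref{eq:small} is equivalent to $\kappa\leq\xi w_{\min}/(2h\Lambda)$. There is a test with $V=\emptyset$, $I=\{k\}$ and $g=1$. It gives $\sum_\pi r(\pi k)\leq\rho_k+2\xi w_k\leq2w_k$.

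To prove~\eqref{eq:mix}, fix $(\psi_j)$ and $\varphi$, define $S$ by~\eqref{eq:S}, and let $I=\{k\mid\Delta_k>10h\xi\}$. We can assume that $I\neq\emptyset$. Fix real dates $s_k\leq u_k$ for $k\in I$.

\medskip\noindent\emph{Choice of $V$.}
Let $V$ consist of $S$ and of the servers $j$ such that the words ending at $j$ and having a letter in $S$ have $\mu$-mass larger than $\xi w_j$. By~\eqref{eq:env}, all the words having a letter in $S$ have total mass at most $hw(S)$. Hence
\begin{equation}
\label{eq:V}
w(V)\leq2hw(S)/\xi,\qquad\text{and so}\qquad\kappa|V|\leq w(S)/\Lambda .
\end{equation}
If $\pi$ is exceptional, then $\pi'$ has a letter in $S$ and ends outside $V$. Using~\eqref{eq:env} again,
\begin{equation}
\label{eq:exc}
\sum_{\pi\text{ exceptional}}\mu(\pi k)\leq\sum_{j\notin V}\sum_{|\sigma|\leq h-2}\xi w_jP(j\sigma k)\leq h\xi w_k .
\end{equation}
If $\pi$ is not exceptional and $|\pi|<h$, each letter of $\pi'$ lowers $\varphi$ by at most $\xi$, so
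\begin{equation}
\label{eq:trunc}
\varphi\Psi_{\pi''}-h\xi\leq\varphi\Psi_\pi\leq\varphi\Psi_{\pi''} .
\end{equation}

\medskip\noindent\emph{Rounding.}
Let $\cT$ be the finite set of the dates $\Psi_\pi(s_k)$ and $\Psi_\pi(u_k)$, for $k\in I$ and $|\pi|<h$. Round each $\psi_j(t)$ down to $\cT$, using $\min\cT$ if $\psi_j(t)<\min\cT$. This leaves the dates just listed unchanged. We can therefore regard the $\psi_j$ as non-decreasing maps from $\cT$ to itself.

For $j\in V$, the function
$$\chi_j(t)=\frac1{w_j}\sum_\pi\mu(\pi j)\,\varphi\Psi_{(\pi j)''}(t)$$
is non-decreasing from $\cT$ to $[0,1]$. The level sets of $\lfloor\chi_j/\xi\rfloor$ partition $\cT$ into at most $2/\xi$ intervals. If $t$ lies in the interval $[t^-,t^+]$, set $\psi_j^\pm(t)=\psi_j(t^\pm)$. These maps are non-decreasing, and $\psi_j^-\leq\psi_j\leq\psi_j^+$. We claim that for all $t\in\cT$ and both signs,
\begin{equation}
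\label{eq:round}
\sum_\pi\mu(\pi k)\big|\varphi\Psi^\pm_{\pi''}(t)-\varphi\Psi_{\pi''}(t)\big|\leq h\xi w_k .
\end{equation}

Consider the sign $+$; the other is symmetric. Replace the maps by their rounded versions one at a time, starting from the last letter. The $q$-th replacement only affects the words $\pi=\pi_0j\sigma$ where $|\sigma|=q-1$ and $j\sigma$ has all its letters in $V$. Fix $j\sigma$, let $x=\Psi^+_\sigma(t)$, and let $x^+$ be the right end of the interval of $x$ for server $j$. These two dates do not depend on $\pi_0$. The change is
$$\varphi\Psi_{(\pi_0j)''}(x^+)-\varphi\Psi_{(\pi_0j)''}(x)\geq0 .$$
Its sum over $\pi_0$, with weights $\mu(\pi_0j\sigma k)\leq\mu(\pi_0j)P(j\sigma k)$, is at most
$$P(j\sigma k)\,w_j\big(\chi_j(x^+)-\chi_j(x)\big)\leq\xi w_jP(j\sigma k).$$
By~\eqref{eq:env}, summing over $j\sigma$ gives at most $\xi w_k$. There are fewer than $h$ replacements, which proves~\eqref{eq:round}.

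\medskip\noindent\emph{Conclusion.}
Let $\varphi^-$ and $\varphi^+$ be $\varphi$ rounded down and up to multiples of $\xi$. Let $\cT'$ consist of the dates $s_k$ and $u_k$ and of the values of the maps $\psi_j^\pm$. It has at most $2n+4n/\xi$ elements. Numbering them in increasing order yields a test $g$.

Let $g_0(\pi k)=\varphi\Psi_\pi(u_k)-\varphi\Psi_\pi(s_k)\in[0,1]$, for $|\pi|<h$. By~\eqref{eq:trunc} and the directions of the roundings, $g_0\leq g+h\xi$. Conversely,
$$\sum_\pi\mu(\pi k)(g-g_0)(\pi k)\leq(h+h+2h+2)\,\xi w_k\leq6h\xi w_k .$$
The four terms come from~\eqref{eq:exc}, \eqref{eq:trunc}, \eqref{eq:round} and the rounding of $\varphi$. Since $\sum_\pi r(\pi k)\leq2w_k$, replacing $g$ by $g_0$ in~\eqref{eq:conc} adds at most $8h\xi w(I)$. With~\eqref{eq:V} and $\kappa|I|\leq\xi w(I)$, we obtain
$$\sum_{k\in I}\sum_\pi(r-\mu)(\pi k)g_0(\pi k)\leq10h\xi\,w(I)+w(S)/\Lambda .$$
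Taking the supremum over the dates $s_k\leq u_k$ gives~\eqref{eq:mix}.
\end{proof}

\subsection{From mixing to delay bounds}

The rest of the argument is deterministic. Let $x=2h/\eps\geq2$, and set
$$M=\Big\lceil\frac{100x}\eps\Big\rceil,\qquad L=Mh+1,\qquad\Gamma=\frac{288L^3}\eps,\qquad\frac1\xi=\Big\lceil\frac{360hL^2\Gamma}\eps\Big\rceil .$$
We have $L\leq100x^2$, so $1/\xi$ is at most a fixed power of $x$. Moreover,
$$(1+\eps)^M\geq2^{100x}\geq36L\Gamma .$$

\begin{lemma}
\label{lem:scales}
Let $p\geq2$, $\Lambda=\xi^{-p-2}$ and $H_0=12h\theta/\eps^2$. If the routes are $(\xi,\Lambda)$-mixing, then every admissible trajectory satisfies $\tau_k(t)\leq H_0(W/w_k)^{1/p}$ for all $k$ and $t$.
\end{lemma}

\begin{proof}
Fix a trajectory and a horizon $t_{\max}>0$. For $H>0$, let
$$\omega(H)=\max_{t\leq t_{\max}}w\big(\{j\mid\tau_j(s)\geq H\text{ for some }s\in[t-H,t]\}\big).$$
We have $\omega\leq W$, and $\omega(H)=0$ for $H>t_{\max}$. We will prove that for $H>H_0$,
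\begin{equation}
\label{eq:scales}
\omega(H)\leq\frac{\omega(6L\Gamma\xi H)}{30\,\xi^2\Lambda}+\frac{\Gamma^2}4\sum_{a\geq0}2^a\,\omega(2^a\Gamma H).
\end{equation}

This implies the lemma. Indeed, $\Phi=\sup_{H>0}H^p\omega(H)$ is finite. For $H>H_0$, since $p\geq2$, \eqref{eq:scales} gives
$$H^p\omega(H)\leq\Phi\Big(\frac{\xi^{-p-2}}{30\Lambda}+\frac{\Gamma^{2-p}}4\sum_{a\geq0}2^{a(1-p)}\Big)\leq\Big(\frac1{30}+\frac12\Big)\Phi .$$
Hence $\Phi\leq H_0^pW$. If $t\leq t_{\max}$ and $\tau_k(t)=H>0$, then $w_kH^p\leq\Phi$. The result follows, as $t_{\max}$ is arbitrary.

To prove~\eqref{eq:scales}, fix $H>H_0$ and a window attaining $\omega(H)$. Measure dates from its right end, so that it is $[-H,0]$. Let $S_0$ be the corresponding set of servers. For each $k\in S_0$, start a backward chain from $k$ at a date of $[-H,0]$ where $\tau_k\geq H$. Let $\E_0$ be the sum of the expectations of these chains, with weights $w_k$. Its total mass is $\omega(H)$. Since $\sum_kw_kQ_{kj}\leq w_j$, every non-negative vector $\zeta$ satisfies
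\begin{equation}
\label{eq:dom}
\E_0\,\zeta_{J_\ell}\leq\sum_jw_j\zeta_j .
\end{equation}

\medskip\noindent\emph{Larger scales.}
Let $G=\Gamma H$ and $K=6LG$. Define
$$z_j=\sup\{\tau_j(s)\mid s\leq0,\ \tau_j(s)\geq\max(G,|s|/L)\},\qquad Z=\sum_jw_jz_j,$$
with $\sup\emptyset=0$. If $z_j>0$, let $a\geq0$ be the largest integer such that one of these dates $s$ has $\tau_j(s)\geq2^aG$. Then $z_j\leq2^{a+1}G$ and $|s|\leq2L\cdot2^aG$. This range of dates is covered by $2L$ windows of length $2^aG$, so
\begin{equation}
\label{eq:Z}
Z\leq4LG\sum_{a\geq0}2^a\,\omega(2^aG).
\end{equation}

For all $s\leq0$, we have $\tau_j(s)\leq G+|s|/L+z_j$. Also $(1+1/L)^L\leq3$ and $H\leq LG$. Thus at most $L$ steps through servers $j_0,j_1,\ldots$, starting in $[-H,0]$, lead to a date $s$ with
\begin{equation}
\label{eq:reach}
|s|\leq K+3\sum_qz_{j_q}.
\end{equation}
In particular, by~\eqref{eq:dom},
\begin{equation}
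\label{eq:end}
\E_0[t_0-t_L]\leq K\omega(H)+3LZ .
\end{equation}

\medskip\noindent\emph{Smaller scales.}
Apply the mixing property to the maps $\psi_j$ of the trajectory and to $\varphi(t)=\min(1,(1+t/K)_+)$. If $j\in S$, then~\eqref{eq:S} has a witness $t\in[-K,0]$: dates below $-K$ are never witnesses, and a positive witness can be replaced by $0$. At this date, $\tau_j(t)\geq t-\psi_j(t)>\xi K$. Covering $[-K,0]$ by $1/\xi$ windows gives $w(S)\leq\omega(\xi K)/\xi$. By~\eqref{eq:mix} and~\eqref{eq:dom},
\begin{equation}
\label{eq:meanDelta}
\E_0\,\Delta_{J_\ell}\leq10h\xi\,\omega(H)+\frac{\omega(\xi K)}{\xi\Lambda}.
\end{equation}

\medskip\noindent\emph{Errors.}
For all $s\leq u\leq0$,
$$K(\varphi(u)-\varphi(s))\leq u-s\leq K(\varphi(u)-\varphi(s))+(|s|-K)_+ .$$
Let $\ell<L-h$ and $k=J_\ell$. In the definition of $e_k(t_\ell)$, use the upper bound for the terms in $r$ and the lower bound for the terms in $\mu$:
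$$e_k(t_\ell)\leq K\Delta_k+\frac1{w_k}\sum_\pi r(\pi k)\big(|\Psi_\pi(t_{\ell+1})|-K\big)_+ .$$
Let $z(\pi)$ be the sum of $z_j$ over the letters of $\pi$, and $\hat z_k=\sum_\pi r(\pi k)z(\pi)/w_k$. Since $\ell+1+|\pi|\leq L$, we can apply $(*)$ and~\eqref{eq:reach}. As the arrival rate at $k$ is at most $2w_k$, this gives
$$e_k(t_\ell)\leq K\Delta_k+6\sum_{q\leq\ell}z_{J_q}+3\hat z_k .$$
Each visit is followed by fewer than $h$ visits of the same flow, so
$$\sum_kw_k\hat z_k\leq h\sum_jz_j\sum_\pi r(\pi j)\leq2hZ .$$
With~\eqref{eq:dom}, \eqref{eq:meanDelta} and $\ell+1+h\leq L$, we get
\begin{equation}
\label{eq:err}
\E_0\,e_{J_\ell}(t_\ell)\leq10h\xi K\omega(H)+\frac{K\omega(\xi K)}{\xi\Lambda}+6LZ .
\end{equation}

\medskip\noindent\emph{Combining the bounds.}
Sum Lemma~\ref{lem:chain} over $S_0$ with weights $w_k$, and insert~\eqref{eq:end} and~\eqref{eq:err}:
\begin{align*}
H\omega(H)\leq{}&\Big(\frac{2h\theta}{\eps^2}+\frac{10h\xi KL}\eps+\frac K{(1+\eps)^M}\Big)\omega(H)\\
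&+\frac{KL}{\eps\xi\Lambda}\,\omega(\xi K)+\frac{9L^2}\eps Z .
\end{align*}
Recall that $K=6L\Gamma H$. By the choices of $H_0$, $\xi$ and $M$, each of the three terms in parentheses is at most $H/6$. Moreover, $KL/\eps\leq H/(60\xi)$. Therefore
$$\omega(H)\leq\frac{\omega(\xi K)}{30\,\xi^2\Lambda}+\frac{18L^2Z}{\eps H}.$$
Inserting~\eqref{eq:Z} and $72L^3\Gamma/\eps=\Gamma^2/4$ proves~\eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With $\Lambda=\xi^{-p-2}$, the right-hand side of~\eqref{eq:small} is $64h^2\xi^{-p-5}\ln(9n/\xi)$. Since $1/\xi$ is at most a fixed power of $2h/\eps$, this is at most $(2h/\eps)^{cp}\ln(2n)$ for an absolute constant $c$. The theorem follows from Lemmas~\ref{lem:sampling}, \ref{lem:scales} and~\ref{lem:dates}.
\end{proof}

\section{Examples and comparison with unfolding}
\label{sec:examples}

\subsection{Random walks in arbitrary topologies}

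Let $P$ be a stochastic matrix. A \emph{$P$-route} is an initial segment, of at most $h$ servers, of a Markov chain with matrix $P$. The initial distribution and the stopping rule can depend on the flow. We only require that the decision to keep the $q$-th server depend on the first $q$ servers alone. For example, the walk can stop at a given server, or just before its first repetition.

For $P$-routes, the expectation $\mu$ of $r$ satisfies $(E_1)$, and $\rho_k$ is the expected arrival rate at server $k$. Suppose that $P$ is irreducible and that $\rho_k<R_k$ for all $k$. Take for $w$ an invariant measure of $P$, scaled so that $w\geq\rho$. This gives an envelope with margin $\min(1,\min_k(R_k-\rho_k)/w_k)$. So Theorem~\ref{th:main} applies to sufficiently small flows, for any service rates, whenever the expected loads are below one. For equal rates and a doubly stochastic matrix, we can take $w_k=R$.

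\begin{corollary}
\label{cor:walk}
Assume that all servers have rate $R$, that $P$ is doubly stochastic, and that the routes are independent $P$-routes with expected loads at most $U<1$. Let $p\geq2$. If all flows have rate at most $R/N$, with $N\geq(2h/(1-U))^{cp}\ln(2n)$, then with probability at least $1-(2n)^{-10}$ all worst-case end-to-end delays are at most
$$\frac{12h^2\,n^{1/p}}{(1-U)^2}\,\max_k\Big(2T_k+\frac{B_k}R\Big).$$
\end{corollary}

Fix $h$ and $U$, and choose $p$ as large as possible. If $N/\ln n\to\infty$, the factor $n^{1/p}$ is $n^{o(1)}$. If $N\geq n^\alpha$ for a fixed $\alpha>0$ and $n$ is large, it is at most $(2h/(1-U))^{2c/\alpha}$, which does not depend on the size of the network.

\begin{example}
Take any network of full-duplex links with equal rates, with one server for each directed link. Choosing a uniformly random outgoing link at each router defines a doubly stochastic matrix.

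The same holds in a de Bruijn network, whose routers are the words of length $h$ over a finite alphabet. The standard route shifts in the $h$ letters of the destination. If the destinations are independent and uniform, these routes are independent $P$-routes, whatever the sources.
\end{example}

\subsection{Uniformly random routes}
\label{sec:uniform}

Consider $n$ servers of rate $1$, and $m$ flows whose routes consist of $h$ independent uniform servers. Let $N=mh/n$ be the mean number of visits to a server. Each flow has rate $U/N$ and burst $b>0$. The latencies are arbitrary, and the servers may have shapers of any rate at least $1$.

\begin{theorem}
\label{th:unfold}
Fix $h$ and $U$ with $18/h<U<1$, and let $\ln^2n\leq N\leq n^{1/5}$. With probability tending to one as $n\to\infty$:
\begin{enumerate}
\item the network is stable;
\item the worst-case delay at the root of the unfolding of depth $d$ at server $1$ tends to infinity with $d$, so none of the fix-point methods of Section~\ref{sec:soa} has a finite fix-point;
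\item in the network itself, the worst-case delay at server $1$ is at least
$$\frac{Nb}6\Big(\frac{Uh}{18}\Big)^{\frac{\ln n}{4\ln(Nh)}-2}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is Corollary~\ref{cor:walk} with $P_{jk}=1/n$ and $p=2$.

\medskip\noindent\emph{Choice of the cross-traffic.}
Let $q=\lfloor h/2\rfloor\geq h/3$. A visit is \emph{late} if at least $q$ servers precede it on its route. The number of late visits to a server is binomial, with mean at least $N/2$. By the Chernoff bound, with high probability it is at least $0.45N$ at every server. The probability that some arc is used three times is $O(N^3/n)$, by a union bound. We can thus assume that each arc is used at most twice, so that every server has late visits from at least $0.22N$ distinct predecessors.

Let $\nu=\lceil N/5\rceil$. For $n$ large, given any visit, we can then select $\nu$ late visits to the same server that come from distinct predecessors and share neither their incoming nor their outgoing arc with the given one.

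\medskip\noindent\emph{A trajectory in the unfolding.}
Let all servers work at constant rate $1$, which satisfies the service and shaping constraints. Set $x_0=b$ and $x_{a+1}=(U/N)q(\nu-1)x_a$, so that $x_a\geq b(Uh/18)^a$. We show by induction on $a$ that, in a deep enough unfolding, any late visit can bring an amount $x_a$ at rate $1$ during a prescribed interval, using only traffic from the sub-tree it comes from. All dates are finally shifted to be positive.

For $a=0$, the flow emits $b$ at rate $1$ and crosses empty servers. For the induction step, let $j_1,\ldots,j_q$ be the $q$ servers preceding the visit of a flow $f$, and let $y=(\nu-1)x_a$. At each $j_\ell$, select $\nu$ late visits as above. Their sub-trees are disjoint and avoid the route of $f$, and their flows leave the tree after $j_\ell$. Let each of them bring $x_a$ during $[(\ell-1)y-x_a,(\ell-1)y]$. Server $j_\ell$ then has backlog $y$ at date $(\ell-1)y$, and finishes serving it at date $\ell y$.

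Let $f$ emit at rate $U/N$ during $[0,qy]$. Its first bit reaches $j_\ell$ at date $(\ell-1)y$ and leaves at date $\ell y$. At date $qy$, the servers $j_1,\ldots,j_q$ contain all the data of $f$, of size $x_{a+1}$, and nothing else. This data then leaves $j_q$ at rate $1$, which completes the induction.

Finally, let $\nu$ late visits from distinct predecessors bring $x_a$ to the root simultaneously. The last bit waits
$$(\nu-1)x_a\geq\frac{Nb}6\Big(\frac{Uh}{18}\Big)^a .$$
This proves the second statement.

\medskip\noindent\emph{The same trajectory in the network.}
Consider the bipartite multigraph on servers and flows that has one edge for each visit. The construction only uses flows at distance at most $2a+1$ from server $1$. If the flows within this distance and their servers span no cycle, the selected flows meet only where prescribed, and the trajectory is admissible in the network itself.

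Otherwise, there is a simple path from server $1$, through $\ell\leq2a+2$ flows, followed by an edge back to one of its vertices. Each flow on the path contributes a factor at most $mh^2/n=Nh$ to the expected number of such paths, and closing the cycle contributes at most $\ell(h+1)/n$. The probability of a cycle is therefore at most
$$\sum_{\ell\leq2a+2}\ell(h+1)(Nh)^\ell/n .$$
For $a=\lfloor\ln n/(4\ln(Nh))\rfloor-1$, we have $(Nh)^{2a+2}\leq\sqrt n$, and this sum tends to zero. This proves the third statement.
\end{proof}

The third statement matches the exponent of Corollary~\ref{cor:walk} up to a constant factor. Take continuous processes, null latencies, $U=1/2$, a fixed $h\geq100$, and $\ln^2n\leq N=n^{o(1)}$. With high probability, $\theta=O(Nb)$, and the largest worst-case delay of a server is
$$Nb\cdot n^{\Theta(\ln h/\ln N)},$$
with absolute constants in the exponent. The logarithm in the condition on $N$ is also needed: if $1\leq N=o(\ln n)$, the usual balls-into-bins estimate shows that some server is overloaded with high probability.

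\section{Conclusion}

When sufficiently small flows follow independent random walks, expected loads below one make a FIFO network stable in the worst case, with high probability over the routes and with a closed-form delay bound. On sparse uniformly random networks, the analyses based on trees diverge at a load of order $1/h$. This loss comes from the unfolding itself, so more computation on the trees cannot recover it.

Three limitations remain. First, the constant $c$ is large, and the proof does not give useful numbers for networks of industrial size. Second, the mixing property holds with high probability, but we do not know how to check it in polynomial time for given routes, as certification would require. Third, arbitrary prescribed source--destination pairs are covered only at the loads for which their route distribution has a Markov envelope. It is open whether a random choice of intermediate routers gives a load threshold independent of $h$ in that case.

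\end{document}
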